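\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\mathrm{opt}}

\title{\textbf{The Smoothing Width in Bayesian Level-Set Waveform Inversion: Bias, Optimal Scaling and a Corrected Laplace Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplace approximations for Bayesian level-set inversion are computed after the Heaviside function has been smoothed over a width $\eps$. We ask how $\eps$ should depend on the noise level $\delta$. We consider the two-dimensional wave equation, a Gaussian prior on a fixed basis of Gaussians and a constant, and a true inclusion with regular boundary that this basis represents exactly. The measurements satisfy identifiability and nondegeneracy conditions, which can be met for almost every such inclusion in an interior region of interest. As $\delta\to0$, every choice of $\eps$ fails in one of two ways. For any mixture of Gauss--Newton Gaussians centred at critical points, either the sampled media do not converge to the true medium, or the sampled shapes are displaced by an explicit multiple of $(\eps\delta)^{2/3}\gg\delta$ and their Hellinger distance from the sharp-interface shape posterior tends to one. Among convergent mixtures, the best Wasserstein error has order $\delta\sqrt{\log(1/\delta)}$. We find the sharp constant, which is approached with $\eps\asymp\delta^{1/2}\log^{3/4}(1/\delta)$. A correction that uses one further evaluation of the forward map recovers the sharp-interface shape posterior at any fixed width.
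\end{abstract}

\section{Introduction}

Geometric full-waveform inversion seeks the boundary of a buried body from recorded waves. In the Bayesian level-set method \cite{ILS}, the body is the set on which a Gaussian random function is nonnegative. Yan, Pei, Zheng and Wei \cite{YPZW} recently proved that the resulting posterior is well posed for the two-dimensional wave equation with point receivers. They also proposed to approximate it by a mixture of Gaussians, with centres at local minimizers and Gauss--Newton covariances.

That theorem and that algorithm concern different models. The theorem uses the sharp Heaviside function. The algorithm needs derivatives, so it smooths the Heaviside function over a width $\eps$, as is also done in \cite{AKM,RSL}. \emph{We ask whether $\eps$ can be chosen, as a function of the noise level $\delta$, so that the computed mixture approximates the sharp-interface posterior, and which choice is best.}

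The difficulty comes from the amplitude $\rho$ of the level-set function. The shape does not depend on $\rho$, but the physical width of the smoothed interface is proportional to $\eps/\rho$. Data from a sharp body therefore push $\rho$ upwards, against the prior. If $\eps\gg\sqrt\delta$, the two effects balance at a blur that is visible in the data, and the fitted interface moves to compensate. If $\eps=O(\sqrt\delta)$, the amplitude stays within a bounded number of standard deviations of zero. A fixed fraction of the Gaussian samples then has negative amplitude, which exchanges the body and the background.

Scale invariance is a known obstacle. With a centred prior, the sharp model has no maximum a posteriori (MAP) point \cite{DDEHS,ILS}, and the same holds for normalized neural networks \cite{Antoran}. The convergence theorem of \cite{SSW} for Laplace approximations assumes that the MAP points converge and that the limiting Hessian is positive definite; see \cite{HK} for nonasymptotic bounds and \cite{EGRS} for mixtures. At fixed $\eps$, our MAP points diverge. After a change of variables the truth lies on the boundary of the parameter space, as in \cite{BG}, but the prior density vanishes there faster than any power. For smoothed level-set priors, \cite{AKRT} gives nonparametric upper bounds on contraction rates, with a prior rescaled by the noise level. First-order shape derivatives for the wave equation are established in \cite{ALY,GKK}. To our knowledge, neither the bias caused by smoothing nor the best width has been determined.

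We work with a fixed finite basis, the undiscretized wave equation, and a regular true interface represented by the basis (Assumption~\ref{as:1}). The measurements must identify both shape and blur, and the effects of the two must not be orthogonal (Assumption~\ref{as:2}). In this setting we prove the following as $\delta\to0$.

\begin{itemize}
\item The data are a $C^{1,1/2}$ function of the shape and the \emph{squared} interface width, up to and including width zero (Theorem~\ref{th:F}).

\item Smoothing does not change the limiting shape posterior when $\eps\ll\sqrt\delta$. When $\sqrt\delta\ll\eps\ll1/\delta$, it shifts this posterior by an explicit vector of size $(\eps\delta)^{2/3}$ (Theorem~\ref{th:post}).

\item Every Gauss--Newton Laplace mixture whose sampled media converge to the truth has this bias and becomes singular to the sharp posterior. This holds for all widths, numbers of components and weights. We determine the best Wasserstein error of such mixtures, with its constant (Theorem~\ref{th:main}, the main result). For a connected interface, the coverage of their uncertainty bands tends to zero (Corollary~\ref{co:cov}).

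\item For $\sqrt\delta\ll\eps\ll1/\delta$, the Hellinger distance between the Gauss--Newton Gaussian at the MAP point and the smoothed posterior itself tends to the universal constant $0.170\ldots$ (Theorem~\ref{th:univ}).

\item For bounded $\eps$, a correction that needs no new wave solve reduces the Hellinger error for the shape to $O(\eps)+o(1)$. One evaluation of the sharp forward map reduces it to $o(1)$ (Theorem~\ref{th:fix}).
\end{itemize}

Section~\ref{s:wave} treats the forward problem, and Section~\ref{s:post} the posterior. Section~\ref{s:lap} analyses Laplace mixtures, Section~\ref{s:fix} gives the correction, and Section~\ref{s:con} discusses the scope of the results. Appendix~\ref{s:app} constructs finite sets of measurements that satisfy the assumptions.

\section{Regularity of the wave data in the shape and the interface width}\label{s:wave}

As in \cite{YPZW}, let $\Omega=(0,L_x)\times(0,L_y)$, $\Gamma_N=(0,L_x)\times\{0\}$ and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The wavefield solves
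\begin{equation}\label{eq:wave}
\mu u_{tt}+\sigma u_t-\Delta u=S\ \text{ in }\Omega\times(0,\infty),\qquad u|_{\Gamma_D}=0,\qquad \partial_nu|_{\Gamma_N}=0,
\end{equation}
with zero initial data. The region of interest is an open rectangle $\omega\subset\Omega$. The damping $\sigma\in L^\infty(\Omega)$ is nonnegative and vanishes in $\omega$. The medium $\mu$ takes values between distinct positive constants $\mu_{\rm in}$ and $\mu_{\rm out}$, and $\kappa=\mu_{\rm in}-\mu_{\rm out}$.

A \emph{measurement} is the value $u(x_i,t_i)$ for a source $S_i\in C_c^\infty(\overline\Omega\times(0,\infty))$, a receiver $x_i\in\overline\Omega$ and a time $t_i>0$. A \emph{survey} is a list of $M<\infty$ measurements, and $\mathcal G(\mu)\in\R^M$ denotes its values.

Let $\Psi_1,\dots,\Psi_L$ be a basis of the span of the constant function and $L-1\ge2$ radial Gaussians with a common width and distinct centres. Write $\phi_q=\sum_jq_j\Psi_j$. Let $H$ be the distribution function of an even continuous probability density supported in $[-1,1]$, and put $m_2=\int r^2H'(r)\,dr>0$. The profile used in \cite{YPZW} has $m_2=\frac13-\frac2{\pi^2}$. Define
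\[
\mu_q^\eps=\mu_{\rm out}+\kappa\mathbf 1_\omega H(\phi_q/\eps),\qquad G^\eps(q)=\mathcal G(\mu^\eps_q).
\]
We read $H(\phi_q/\eps)$ as $\mathbf 1_{\{\phi_q\ge0\}}$ for $\eps=0$ and as $1/2$ for $\eps=\infty$. Then $\mu^{c\eps}_{cq}=\mu^\eps_q$ for $c>0$. Let $\mathbb S$ be the unit sphere of $\R^L$. Nonzero analytic functions have null zero sets, so $(\theta,h)\mapsto\mu^h_\theta$ is continuous from the compact space $\mathbb S\times[0,\infty]$ to $L^2(\Omega)$.

The true medium is $\mu^\dagger=\mu^0_{\theta^\dagger}$, where $\theta^\dagger\in\mathbb S$. Put $\phi^\dagger=\phi_{\theta^\dagger}$ and $T=(\theta^\dagger)^\perp$.

\begin{assumption}\label{as:1}
The function $\phi^\dagger$ is negative on $\partial\omega$. The interface $\Sigma=\{x\in\omega:\phi^\dagger(x)=0\}$ is nonempty and contains no receiver, and $\nabla\phi^\dagger\ne0$ on $\Sigma$.
\end{assumption}

We first take Laplace transforms. For $z=1+i\tau$, let $R_\mu=(-\Delta+z\sigma+z^2\mu)^{-1}$, with the boundary conditions of \eqref{eq:wave}. In this section $\lesssim$ denotes an inequality up to a factor $C|z|^k$, with $C,k$ independent of $\mu$ and $\tau$. Testing the equation for $w=R_\mu f$ with $\bar z\bar w$ and taking real parts gives coercivity. The estimate $\|w\|_{H^2}\le C\|\Delta w\|_{L^2}$ for these boundary conditions \cite[proof of Theorem~1]{YPZW} then gives $\|R_\mu f\|_{H^2}\lesssim\|f\|_{L^2}$.

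Fix a measurement. Define $p_\mu\in L^2$ by $\int p_\mu f=(R_\mu f)(x_i)$. It satisfies $\|p_\mu\|_{L^2}\lesssim1$ and solves the homogeneous equation away from $x_i$. The operator $R_\mu$ is symmetric for the bilinear pairing, so both $w_\mu=p_\mu$ and $w_\mu=R_\mu f$ satisfy
\begin{equation}\label{eq:res}
w_\mu-w_{\mu'}=-z^2R_\mu[(\mu-\mu')w_{\mu'}].
\end{equation}
Laplace inversion gives
\begin{equation}\label{eq:K}
\mathcal G_i(\mu)-\mathcal G_i(\mu')=\int_\Omega(\mu-\mu')K_{\mu,\mu'}\,dx,\qquad
K_{\mu,\mu'}=-\frac1{2\pi}\int_\R z^2e^{zt_i}\,p_\mu\,R_{\mu'}\widehat S_i\,d\tau.
\end{equation}
The norm $\|\widehat S_i(z)\|_{C^1}$ decays faster than any power of $|z|$, which absorbs the factors hidden in $\lesssim$. In particular, $K_{\mu,\mu'}$ is bounded in $L^2$ and depends continuously on $\mu,\mu'\in L^\infty$. Hence $\mathcal G$ is Lipschitz in $L^2$, and $G^\eps\in C^1(\R^L)$ for $\eps>0$.

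Choose tubular neighbourhoods $N\Subset N'\Subset\omega$ of $\Sigma$ such that $\overline{N'}$ contains no receiver and no critical point of $\phi^\dagger$. For small $P=(y,h)\in T\times[0,\infty)$, write $\phi=\phi^\dagger+\phi_y$ and $\mu_P=\mu^h_{\theta^\dagger+y}$. For small $a$, the curves $\Sigma_{y,a}=\{x\in\omega:\phi(x)=a\}$ form a smooth family in $N$. Outside $N$ we have $\mu_P=\mu^\dagger$. Set
\[
I_g(y,a)=\int_{\Sigma_{y,a}}\frac{g}{|\nabla\phi|}\,d\ell,\qquad m_g(P)=\int_Ng\mu_P\,dx.
\]
The divergence theorem gives $\partial_aI_g=I_{\operatorname{div}(g\nabla\phi/|\nabla\phi|^2)}$. Moreover, $H(\phi/h)=\int H'(r)\mathbf 1_{\{\phi>hr\}}\,dr$ and $\int rH'(r)\,dr=0$. For $g\in C^1(\overline N)$ and $\eta\in T$, it follows that
\begin{align}
D_ym_g(P)\eta&=\kappa\int H'(r)I_{g\phi_\eta}(y,hr)\,dr,\label{eq:my}\\
\partial_hm_g(P)&=-\kappa\int rH'(r)I_g(y,hr)\,dr
=-\kappa h\int\!\!\int_0^1r^2H'(r)\,\partial_aI_g(y,\vartheta hr)\,d\vartheta\,dr.\label{eq:mh}
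\end{align}

\begin{lemma}\label{le:w}
Let Assumption~\ref{as:1} hold. Let $w_P$ be either $p_{\mu_P}$, or $R_{\mu_P}f_0$ with $\|f_0\|_{C^1(\overline\Omega)}\le1$. For small $P,P'$,
\[
\|w_P\|_{C^{1,1}(\overline N)}\lesssim1,\quad
\|w_P-w_{P'}\|_{C^1(\overline N)}\lesssim|P-P'|,\quad
\|w_{(y,h)}-w_{(y,0)}\|_{C(\overline N)}\lesssim h^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E(x)=-\frac1{2\pi}\log|x|$. We use the classical single-layer bound
\begin{equation}\label{eq:sl}
\|\mathcal E*(g\,d\ell|_{\Sigma_{y,a}})\|_{W^{1,\infty}(\Omega)}\le C\|g\|_{C^1(\overline N)}.
\end{equation}
To see that it is uniform in $(y,a)$, write the gradient as a Cauchy integral over each closed component, and subtract the value of the density at the nearest point. The remaining integrand is bounded, and so is the Cauchy integral of a constant.

Put $f_0=0$ in the case $w_P=p_{\mu_P}$. Interior $H^2$ and $W^{2,4}$ estimates give $\|w_P\|_{C^1(\overline{N'})}\lesssim1$. Take $\chi\in C_c^\infty(N')$ equal to one near $\overline N$, and let $f=\chi(f_0-z^2\mu_Pw_P)$. Then $w_P-\mathcal E*f$ is harmonic near $\overline N$, with supremum $\lesssim1$. Each $\partial_jf$ is a bounded function plus an average of layers on the curves $\Sigma_{y,hr}$, whose densities have $C^1$ norm $\lesssim1$. Thus \eqref{eq:sl} proves the first estimate.

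Next let $f=(\mu_P-\mu_{P'})w_{P'}$. Integrate \eqref{eq:my} and the first form of \eqref{eq:mh} from $P'$ to $P$. This expresses $f$ as an average of layers whose densities have $C^1$ norm $\lesssim|P-P'|$. Hence $W=\chi\,(\mathcal E*f)$ satisfies $\|W\|_{C^1}\lesssim|P-P'|$, and
\[
(-\Delta+z\sigma+z^2\mu_P)W=f+f_1,\qquad\|f_1\|_{L^\infty}\lesssim|P-P'|.
\]
So $R_{\mu_P}f=W-R_{\mu_P}f_1$. The interior estimates and \eqref{eq:res} prove the second bound.

Finally, \eqref{eq:mh} and the trace theorem give $|m_g(y,h)-m_g(y,0)|\le Ch^2\|g\|_{H^2(N)}$. Apply this to $g=w_{(y,0)}R_{\mu_{(y,h)}}\psi$ with $\psi\in L^2$. By \eqref{eq:res} and duality, $\|w_{(y,h)}-w_{(y,0)}\|_{L^2}\lesssim h^2$. The planar interpolation inequality $\|w\|_{L^\infty}\le C\|w\|_{L^2}^{1/2}\|w\|_{C^1}^{1/2}$ on $N$ gives the third bound.
\end{proof}

We can now differentiate the data with respect to the squared width $s=h^2$.

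\begin{theorem}\label{th:F}
Let Assumption~\ref{as:1} hold. For some $r_0>0$, the map $F(y,s)=\mathcal G(\mu_{(y,\sqrt s)})$ is $C^1$ on $\{|y|\le r_0,\ 0\le s\le r_0^2\}$, and
\begin{align}
|DF(y,s)-DF(y',s')|&\le C\bigl(|y-y'|+|\sqrt s-\sqrt{s'}|\bigr),\label{eq:hol}\\
|D_yF(y,s)-D_yF(y,0)|&\le Cs^{3/4}.\label{eq:34}
\end{align}
Let $K_i$ be the kernel $K_{\mu^\dagger,\mu^\dagger}$ of the $i$th measurement. Then $A=D_yF(0,0)$ and $b=\partial_sF(0,0)$ are given by
\begin{equation}\label{eq:Ab}
(A\eta)_i=\kappa\int_\Sigma\frac{K_i\phi_\eta}{|\nabla\phi^\dagger|}\,d\ell,\qquad
b_i=-\frac{\kappa m_2}2\int_\Sigma\operatorname{div}\Bigl(K_i\frac{\nabla\phi^\dagger}{|\nabla\phi^\dagger|^2}\Bigr)\frac{d\ell}{|\nabla\phi^\dagger|}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:w}, $K_{\mu_P,\mu_{P'}}$ is bounded in $C^{1,1}(\overline N)$ and is Lipschitz in $(P,P')$ with values in $C^1(\overline N)$. Let $P'\to P$ in \eqref{eq:K}. The derivatives of $\mathcal G_i(\mu_P)$ are then \eqref{eq:my} and \eqref{eq:mh} with $g=K_P:=K_{\mu_P,\mu_P}$. Dividing \eqref{eq:mh} by $2h$ gives
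\[
\partial_sF_i=-\frac\kappa2\int\!\!\int_0^1r^2H'(r)\,\partial_aI_{K_P}(y,\vartheta hr)\,d\vartheta\,dr.
\]
The functions $I_g$ and $\partial_aI_g$ are bounded by $C\|g\|_{C^1}$ and have Lipschitz constants at most $C\|g\|_{C^{1,1}}$. Therefore $D_yF$ and $\partial_sF$ are Lipschitz in $(y,h)$ up to $h=0$. This proves \eqref{eq:hol} and \eqref{eq:Ab}.

In \eqref{eq:my}, replacing $K_{(y,h)}$ by $K_{(y,0)}$ costs $O(h^{3/2})$ by Lemma~\ref{le:w}. Replacing the level $hr$ by $0$ then costs $O(h^2)$, because $H'$ is even. This proves \eqref{eq:34}.
\end{proof}

\section{Bayesian formulation and small-noise behaviour of the posterior}\label{s:post}

\subsection{Observation model and assumptions on the survey}

The data are $d=\mathcal G(\mu^\dagger)+\delta\xi$, with standard Gaussian noise $\xi$. Unless stated otherwise, we fix an arbitrary realization $\xi\in\R^M$ and let $\delta\to0$ along any sequence. Constants may depend on $\xi$, but not on $\delta$ or $\eps$.

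The prior on $q$ is any nondegenerate Gaussian. We choose the basis so that it is $\mathcal N(\bar q,I)$. The constant reference function used in \cite{YPZW} is absorbed in $\bar q$. The posterior is $\nu^\eps(dq)\propto e^{-J(q)}dq$, where
\[
J(q)=\frac1{2\delta^2}|G^\eps(q)-d|^2+\frac12|q-\bar q|^2.
\]
The body $\{\phi_q\ge0\}$ depends only on $\theta=q/|q|$, which we call the \emph{shape}. Its law under $\nu^\eps$ is $\Pi^\eps$. The target of the computation is the sharp-interface shape posterior $\Pi^0$. We normalize the Hellinger distance $\dH$ to lie in $[0,1]$, and write $W_1$ for the Wasserstein distance on $\mathbb S\subset\R^L$.

\begin{assumption}\label{as:2}
The survey has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The only $(\theta,h)\in\mathbb S\times[0,\infty]$ with $\mathcal G(\mu_\theta^h)=\mathcal G(\mu^\dagger)$ is $(\theta^\dagger,0)$.
\item The map $(U,V)\mapsto AU+Vb$ is injective on $T\times\R$.
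\item $A^\top b\ne0$.
\end{enumerate}
\end{assumption}

Proposition~\ref{pr:survey} shows how to meet these conditions with sources and receivers in one small disc. Put
\[
A^+=(A^\top A)^{-1}A^\top,\qquad\beta=A^+b\ne0,\qquad\gamma=|b-A\beta|>0.
\]
Thus $\beta$ is the change of shape that best imitates a blur, and $\gamma$ measures the part of a blur that no change of shape imitates. We have
\begin{equation}\label{eq:split}
|AU+Vb|^2=|A(U+V\beta)|^2+\gamma^2V^2.
\end{equation}

\subsection{Amplitude and shape coordinates}

When $\rho=q\cdot\theta^\dagger$ is positive, write
\[
q=\rho(\theta^\dagger+y),\quad y\in T,\qquad s=\eps^2/\rho^2,\qquad\text{so that}\quad G^\eps(q)=F(y,s)
\]
for small $(y,s)$. Note that $|\theta-\theta^\dagger|\le|y|$ and $\theta-\theta^\dagger=y+O(|y|^2)$. The sets
\[
\mathcal C_r=\{q:\rho>\eps/r,\ |y|<r\}
\]
are open and convex. Under $q\mapsto(q/|q|,\eps/|q|)$ they are the preimages of a neighbourhood base of $(\theta^\dagger,0)$ that does not depend on $\eps$. After decreasing $r_0$, Assumption~\ref{as:2} and compactness give
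\begin{equation}\label{eq:coer}
|G^\eps(q)-\mathcal G(\mu^\dagger)|\ge c(|y|+s)\ \text{ on }\mathcal C_{r_0},\qquad
|G^\eps(q)-\mathcal G(\mu^\dagger)|\ge c_r>0\ \text{ off }\mathcal C_r.
\end{equation}
In particular, the integral of $e^{-J}$ outside $\mathcal C_{r_0}$ is $O(e^{-c/\delta^2})$.

\subsection{Two regimes for the smoothed posterior}

Define
\begin{equation}\label{eq:scales}
v_*=\Bigl(\frac{\gamma\eps^2}{2\delta}\Bigr)^{1/3},\qquad
s_*=\frac{\delta v_*}\gamma=\Bigl(\frac{\eps\delta}{\sqrt2\,\gamma}\Bigr)^{2/3},\qquad\text{so that}\quad\eps^2=2v_*^2s_*.
\end{equation}
We have $v_*\to\infty$ and $s_*\to0$ exactly when
\begin{equation}\label{eq:W}
\eps^2/\delta\to\infty\quad\text{and}\quad\eps\delta\to0.
\end{equation}
Every fixed $\eps>0$ satisfies \eqref{eq:W}.

\begin{theorem}\label{th:post}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. In both cases below, $\nu^\eps(\mathcal C_{r_0})\to1$.
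\begin{enumerate}[label=(\alph*),nosep]
\item If $0\le\eps=o(\sqrt\delta)$, the law of $y/\delta$ under $\nu^\eps$ converges in total variation to $\mathcal N(A^+\xi,(A^\top A)^{-1})$, and $\mathbb E_{\nu^\eps}|\theta-\theta^\dagger|=O(\delta)$. In particular, $\dH(\Pi^\eps,\Pi^0)\to0$.
\item If \eqref{eq:W} holds, then $(y,s)/s_*\to(-\beta,1)$ in $\nu^\eps$-probability. In particular, $\dH(\Pi^\eps,\Pi^0)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On $\mathcal C_{r_0}$, put $y=\delta U$, so that $dq=\delta^{L-1}\rho^{L-1}d\rho\,dU$. For fixed $(U,\rho)$ we have $s/\delta\to0$, and hence
\[
J\to\tfrac12|AU-\xi|^2+\tfrac12|\rho\theta^\dagger-\bar q|^2.
\]
By \eqref{eq:coer}, $J\ge c(|U|^2+\rho^2)-C$. Dominated convergence proves the claims.

(b) On $\mathcal C_{r_0}$,
\begin{equation}\label{eq:Jys}
J=\frac{|F(y,s)-d|^2}{2\delta^2}+\frac{\eps^2(1+|y|^2)}{2s}-\frac{\eps}{\sqrt s}\,\bar q\cdot(\theta^\dagger+y)+\frac{|\bar q|^2}2.
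\end{equation}
Put $(y,s)=s_*(U,V)$. Then $dq=c_\delta V^{-L/2-1}dU\,dV$, where $c_\delta=\frac12(2v_*^2)^{L/2}s_*^{L-1}\ge\delta^L$ for small $\delta$. Locally uniformly on $T\times(0,\infty)$,
\[
\frac J{v_*^2}\to\frac{|A(U+V\beta)|^2}{2\gamma^2}+\frac{V^2}2+\frac1V.
\]
The limit has the unique minimizer $(-\beta,1)$, with value $3/2$. Also, $J\ge cv_*^2(|U|^2+V^2+V^{-1})-C$ by \eqref{eq:coer}, so the integrals of $e^{-J/v_*^2}V^{-L/2-1}$ are bounded.

Let $B$ be a small ball about $(-\beta,1)$. Outside $B$ we eventually have $J\ge(\frac32+c_B)v_*^2$ with $c_B>0$. That region therefore contributes $O(c_\delta e^{-(3/2+c_B)v_*^2})$ to $\int e^{-J}dq$, whereas $B$ contributes $c_\delta e^{-(3/2+o(1))v_*^2}$. The complement of $\mathcal C_{r_0}$ is negligible because $v_*=o(1/\delta)$. The last claim follows from (a), since $s_*/\delta\to\infty$.
\end{proof}

\begin{remark}
The integrals over $\mathcal C_{r_0}$ were evaluated using only Assumptions~\ref{as:1} and \ref{as:2}(ii). Suppose that two shapes satisfy these and produce the same noise-free data, with constants $\gamma_1<\gamma_2$. Under $\nu^0$, the ratio of the masses of their neighbourhoods $\mathcal C_{r_0}$ has a positive finite limit. At fixed $\eps>0$, the ratio of the second mass to the first is
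\[
\exp\Bigl\{-\bigl(\tfrac32+o(1)\bigr)\bigl(\gamma_2^{2/3}-\gamma_1^{2/3}\bigr)\bigl(\eps^2/(2\delta)\bigr)^{2/3}\Bigr\}.
\]
In this situation smoothing removes one of two genuine modes.
\end{remark}

\section{Laplace mixtures and the optimal smoothing width}\label{s:lap}

From now on $\eps>0$. At a critical point $\hat q$ of $J$, let $\mathcal J=DG^\eps(\hat q)$. The Gauss--Newton Gaussian is
\[
\mathcal L_{\hat q}=\mathcal N(\hat q,\mathsf H^{-1}),\qquad\mathsf H=\delta^{-2}\mathcal J^\top\mathcal J+I.
\]
A \emph{Laplace mixture} $\hat\nu$ is any finite convex combination of such Gaussians, and $\hat\Pi$ denotes its shape law. The algorithm of \cite{YPZW} returns a measure of this form when its optimizations converge and no diagonal shift is added to $\mathsf H$. We make no assumption on how the centres and weights are selected.

A family of Laplace mixtures is \emph{consistent} if $\|\mu_q^\eps-\mu^\dagger\|_{L^2}\to0$ in $\hat\nu$-probability. By Assumption~\ref{as:2}(i) and compactness, this means that $\hat\nu(\mathcal C_r)\to1$ for every $r>0$.

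\subsection{Local Gaussian models}

For a critical point $\hat q\in\mathcal C_{r_0}$ with coordinates $\hat\rho,\hat y,\hat s$, put
\[
\lambda=|\hat y|+\sqrt{\hat s},\qquad v=\gamma\hat s/\delta,\qquad(\hat A,\hat b)=DF(\hat y,\hat s)=(A,b)+O(\lambda).
\]
The number $v$ is the size of the blur in units of the noise. Decompose a displacement as $\zeta=X\hat q+\hat\rho\eta$, with $X\in\R$ and $\eta\in T$. The point $\hat q+\zeta$ has $\rho=\hat\rho(1+X)$. When $X>-1$, its other coordinates are
\begin{equation}\label{eq:sample}
y=\hat y+\frac\eta{1+X},\qquad s=\frac{\hat s}{(1+X)^2}.
\end{equation}
Consequently $\mathcal J\zeta=\hat A\eta-2\hat sX\hat b$, and
\begin{equation}\label{eq:form}
\zeta^\top\mathsf H\zeta=\delta^{-2}|\hat A\eta-2\hat sX\hat b|^2+\hat\rho^2X^2+\hat\rho^2|X\hat y+\eta|^2.
\end{equation}

The next lemma shows that $v$ controls both the bias and the probability of a negative amplitude, whatever the value of $\eps$.

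\begin{lemma}\label{le:crit}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $r_0$ be small enough. Uniformly over $\delta\le1$, $\eps>0$ and critical points $\hat q\in\mathcal C_{r_0}$,
\begin{equation}\label{eq:crit}
\hat y=-\hat s\beta+O(\delta+\lambda\hat s),\qquad\hat\rho^2=2v^2+O(1+v+\lambda v^2),\qquad v\hat\rho^2=2v_*^3.
\end{equation}
Under $\mathcal L_{\hat q}$,
\begin{equation}\label{eq:var}
\mathbb E|\eta|^2\le C\delta^2,\qquad(\Var X)^{-1}=6v^2+O(1+v+\lambda v^2).
\end{equation}
If $\eps\delta\to0$, every global minimizer of $J$ eventually lies in $\mathcal C_{r_0}$ and satisfies $|\hat y|+\hat s\le C(\delta+s_*)$.
\end{lemma}

\begin{proof}
Let $n=|\hat y|+\hat s$. By Theorem~\ref{th:F}, the residual is
\[
\mathbf e=F(\hat y,\hat s)-d=A\hat y+\hat sb+O(\delta+\lambda n).
\]
Testing $\nabla J(\hat q)=0$ with $\hat q$ and with $\hat\rho\eta$ gives
\begin{equation}\label{eq:EL}
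\delta^2\hat q\cdot(\hat q-\bar q)=2\hat s\,\hat b\cdot\mathbf e,\qquad
\hat A\eta\cdot\mathbf e=-\delta^2\hat\rho\,\eta\cdot(\hat\rho\hat y-\bar q)\quad(\eta\in T).
\end{equation}
The first identity implies $\delta\hat\rho\le\delta|\hat q|\le C(\delta+n)$. The second then gives $\hat A^\top\mathbf e=O(\delta+\lambda n)$, and hence $\hat y=-\hat s\beta+O(\delta+\lambda n)$. For small $r_0$ we absorb the last term and obtain $n\le C(\delta+\hat s)$. This proves the first formula in \eqref{eq:crit}.

It follows that $\hat b\cdot\mathbf e=\gamma^2\hat s+O(\delta+\lambda\hat s)$. By \eqref{eq:EL},
\[
|\hat q|^2=\hat q\cdot\bar q+2v^2+O(v+\lambda v^2).
\]
Thus $|\hat q|\le C(1+v)$, and the second formula follows from $|\hat q|^2=\hat\rho^2(1+|\hat y|^2)$. The third is the identity $\hat s\hat\rho^2=\eps^2$.

By Assumption~\ref{as:2}(ii), the form \eqref{eq:form} is at least $c|\eta|^2/\delta^2$. Its mean under $\mathcal L_{\hat q}$ is $L$, which bounds $\mathbb E|\eta|^2$. The number $(\Var X)^{-1}$ is the minimum of \eqref{eq:form} over $\eta$ at $X=1$. Drop the last term for a lower bound, and take $\eta=2\hat s\hat A^+\hat b$ for an upper bound. Both bounds equal $(4v^2+\hat\rho^2)(1+O(\lambda))$, which proves \eqref{eq:var}.

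A global minimizer exists because $J$ is continuous and coercive. The point $(1+v_*)\theta^\dagger$ has $y=0$ and $s\le2s_*$, so $\min J\le C(1+v_*)^2$. The residual of a global minimizer is therefore $O(\delta+s_*)$, and \eqref{eq:coer} gives the last claim.
\end{proof}

\subsection{Consistency forces a bias}

Define
\[
v_\opt=\Bigl(\frac13\log\frac1\delta\Bigr)^{1/2},\qquad
\eps_\opt=\Bigl(\frac{2\delta}\gamma\Bigr)^{1/2}\Bigl(\frac13\log\frac1\delta\Bigr)^{3/4}.
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $\eps=\eps(\delta)>0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If a family of Laplace mixtures is consistent, then \eqref{eq:W} holds and $(\theta-\theta^\dagger)/s_*\to-\beta$ in $\hat\nu$-probability. Moreover,
\[
\dH(\hat\Pi,\Pi^0)\to1,\qquad\liminf_{\delta\to0}\frac{W_1(\hat\Pi,\Pi^0)}{\delta\,v_\opt}\ge\frac{|\beta|}\gamma.
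\]
\item If \eqref{eq:W} holds, the single Gaussian $\mathcal L_{\hat q}$ at a global minimizer is consistent. If $\eps=k\eps_\opt$ with a fixed $k>1$, its shape law satisfies
\[
\lim_{\delta\to0}\frac{W_1(\hat\Pi,\Pi^0)}{\delta\,v_\opt}=k^{2/3}\,\frac{|\beta|}\gamma.
\]
In particular, the constant in (a) is sharp.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) Components that carry the weight.} A Gaussian whose centre lies outside an open convex set gives that set mass at most $1/2$. By consistency, the total weight of the centres outside $\mathcal C_r$ therefore tends to zero, for each $r>0$.

Now fix $v_0$. By \eqref{eq:var}, a component centred in $\mathcal C_{r_0}$ with $v\le v_0$ has $\mathbb P(X\le-1)\ge c(v_0)>0$. On this event $\rho\le0$, so the sample lies outside $\mathcal C_{r_0}$. The total weight of these components also tends to zero.

By a diagonal argument, weight $1-o(1)$ is carried by components for which $\lambda\to0$ and $v\to\infty$ uniformly. For these, Lemma~\ref{le:crit} gives, uniformly,
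\begin{equation}\label{eq:good}
v\sim v_*,\qquad\hat s\sim s_*,\qquad\hat y/s_*\to-\beta,\qquad\hat\rho^2\sim2v_*^2,\qquad\Var X\sim\frac1{6v_*^2}.
\end{equation}
Hence $v_*\to\infty$ and $s_*\to0$, which is \eqref{eq:W}.

\medskip\noindent\textbf{(ii) The bias.} Under these components $X\to0$ and $\eta/s_*\to0$ in probability, uniformly. By \eqref{eq:sample}, $(y,s)/s_*\to(-\beta,1)$ in $\hat\nu$-probability. Under $\nu^0$, Theorem~\ref{th:post}(a) gives $y/s_*\to0$. Thus $\dH(\hat\Pi,\Pi^0)\to1$.

\medskip\noindent\textbf{(iii) The lower bound.} Theorem~\ref{th:post}(a) and the triangle inequality give
\begin{equation}\label{eq:W1}
W_1(\hat\Pi,\Pi^0)=\mathbb E_{\hat\nu}|\theta-\theta^\dagger|+O(\delta).
\end{equation}
When $X\le-1$ we have $|\theta-\theta^\dagger|\ge\sqrt2$. Step (ii), the variance in \eqref{eq:good} and the Gaussian tail asymptotics yield
\begin{equation}\label{eq:trade}
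\mathbb E_{\hat\nu}|\theta-\theta^\dagger|\ge\max\Bigl\{(1-o(1))\frac{|\beta|}\gamma\,\delta v_*,\ e^{-(3+o(1))v_*^2}\Bigr\}.
\end{equation}
Fix $a\in(0,1)$. If $v_*\le av_\opt$, the second term is at least $\delta^{a^2+o(1)}\gg\delta v_\opt$. Otherwise the first term is at least $(a-o(1))|\beta|\delta v_\opt/\gamma$. Letting $a\to1$ proves (a).

\medskip\noindent\textbf{(iv) The converse.} Under \eqref{eq:W}, Lemma~\ref{le:crit} gives $\lambda\to0$ at a global minimizer. Since $v\hat\rho^2=2v_*^3\to\infty$ and $\hat\rho\le C(1+v)$, we also have $v\to\infty$. Thus \eqref{eq:good} and step (ii) apply, and $\mathcal L_{\hat q}$ is consistent.

If $\eps=k\eps_\opt$, then $v_*=k^{2/3}v_\opt$. Choose $a\in(0,1)$ with $a^2k^{4/3}>1$. By \eqref{eq:sample},
\[
\mathbb E|\theta-\theta^\dagger|\le|\hat y|+\frac{\mathbb E|\eta|}{1-a}+2\,\mathbb P(X\le-a)
=(1+o(1))|\beta|s_*+O(\delta)+\delta^{a^2k^{4/3}+o(1)}.
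\]
Together with \eqref{eq:W1} and \eqref{eq:trade}, this proves (b).
\end{proof}

By \eqref{eq:Ab}, both $\beta$ and $\gamma$ are proportional to $m_2$. The constant $|\beta|/\gamma$ is therefore the same for all admissible profiles $H$. Underestimating the width is costly: for $\eps=k\eps_\opt$ with $k<1$, \eqref{eq:trade} gives an error of at least $\delta^{k^{4/3}+o(1)}$.

\subsection{Coverage of the uncertainty band}

For a law $\nu$ of $q$ and $0<\alpha<1/2$, the uncertainty band used in \cite{YPZW} is
\[
\mathcal U_\alpha=\{x\in\omega:\alpha\le\nu(\phi_q(x)>0)\le1-\alpha\}.
\]

\begin{corollary}\label{co:cov}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $\Sigma$ be connected, and let $0\le r_\delta=o(s_*)$. For every consistent family of Laplace mixtures, and for $\nu^\eps$ under \eqref{eq:W}, the fraction of the length of $\Sigma$ within distance $r_\delta$ of $\mathcal U_\alpha$ tends to zero. For $\nu^0$ and $\xi\sim\mathcal N(0,I)$, the expected fraction of $\Sigma$ inside $\mathcal U_\alpha$ tends to $1-2\alpha$.
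\end{corollary}

\begin{proof}
Since $A\beta\ne0$, formula \eqref{eq:Ab} shows that $\phi_\beta$ is not identically zero on $\Sigma$. By analyticity it has finitely many zeros there. At any other $x\in\Sigma$, we have $\phi_q(x')/(\rho s_*)\to-\phi_\beta(x)\neq0$ in probability, uniformly for $|x'-x|\le r_\delta+\delta$. This ball eventually misses $\mathcal U_\alpha$, and bounded convergence proves the first claim.

For $x\in\Sigma$, the functional $y\mapsto\phi_y(x)$ is nonzero on $T$, because the basis spans the constants. Let $Z$ be the Gaussian variable $\phi_{A^+\xi}(x)$ divided by its standard deviation. By Theorem~\ref{th:post}(a), $\nu^0(\phi_q(x)>0)$ tends to the standard normal distribution function evaluated at $Z$. This limit is uniform on $(0,1)$, and Fubini's theorem proves the second claim.
\end{proof}

\subsection{Comparison with the smoothed posterior}

Under \eqref{eq:W} the residual at the MAP point tends to zero. The term omitted from the Gauss--Newton Hessian nevertheless supplies half of the precision of the amplitude.

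\begin{theorem}\label{th:univ}
Let Assumptions~\ref{as:1} and \ref{as:2} and condition \eqref{eq:W} hold, and let $\hat q$ be a global minimizer of $J$. Then
\[
\dH(\mathcal L_{\hat q},\nu^\eps)\to\bigl(1-(8/9)^{1/4}\bigr)^{1/2}=0.170\ldots.
\]
\end{theorem}

\begin{proof}
We compare the laws of $(U,V)=(y-\hat y,s-\hat s)/\delta$. Let $B$ be the ball with centre $s_*(-\beta,1)$ and radius $s_*/2$. It carries $\nu^\eps$-mass $1-o(1)$, and \eqref{eq:good} holds for $\hat q$.

On $B$, estimate \eqref{eq:hol} shows that $F$ is $C^{1,1}$, with $|F-d|\,|D^2F|=O(s_*^{1/2})$ almost everywhere. Differentiate \eqref{eq:Jys} twice in $(y,s)$, and use $\eps^2\delta^2=2\gamma^2s_*^3$. The term containing $\bar q$ contributes $O(1/v_*)$ to $\delta^2D^2J$. Almost everywhere on $B$, the quadratic form $\delta^2D^2J$ is therefore
\[
|AU+Vb|^2+2\gamma^2(s_*/s)^3V^2+o(1)(|U|^2+V^2),
\]
with a uniform error. In particular, $J-J(\hat q)\ge c(|U|^2+V^2)$ on $B$. The Jacobian factor $(s/\hat s)^{-L/2-1}$ is bounded there and tends to one for fixed $(U,V)$. By dominated convergence, the law of $(U,V)$ under $\nu^\eps$ tends in total variation to the centred Gaussian with precision form $|AU+Vb|^2+2\gamma^2V^2$.

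Under $\mathcal L_{\hat q}$, the vector $(U',V')=(\eta,-2\hat sX)/\delta$ is centred Gaussian, and $X=-\gamma V'/(2v)$. By \eqref{eq:form} and \eqref{eq:good}, its precision form tends to $|AU'+V'b|^2+\frac12\gamma^2V'^2$. By \eqref{eq:sample}, the map $(U',V')\mapsto(U,V)$ is injective on $\{X>-1\}$ and tends to the identity in $C^1$ on compact sets. So $(U,V)$ has the same limit in total variation.

By \eqref{eq:split}, $U+V\beta$ has the same law under both limits and is independent of $V$. The variances of $V$ are $1/(3\gamma^2)$ and $2/(3\gamma^2)$. Two centred normal laws with variance ratio two have Hellinger affinity $(2\sqrt2/3)^{1/2}=(8/9)^{1/4}$.
\end{proof}

\section{A corrected Laplace approximation}\label{s:fix}

The two terms in \eqref{eq:trade} can be removed separately. We freeze the amplitude, and we replace the blurred prediction by a sharp one. The second change is a version of the classical one-step estimator \cite[Section~5.7]{vdV}.

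Let $\hat q$ be a global minimizer of $J$. For $g\in\R^M$, draw $\zeta\in\hat q^\perp$ from the Gaussian density proportional to
\begin{equation}\label{eq:fix}
\exp\Bigl(-\frac{|g+\mathcal J\zeta-d|^2}{2\delta^2}\Bigr),
\end{equation}
and let $\widetilde\Pi_g$ be the shape law of $\hat q+\zeta$. We consider
\[
g_{\rm ext}=G^\eps(\hat q)+\tfrac12\mathcal J\hat q,\qquad g_{\rm sharp}=G^0(\hat q).
\]
The first choice extrapolates to zero width, using only quantities already computed for $\mathcal L_{\hat q}$. The second needs one value of the sharp forward map and none of its derivatives.

\begin{theorem}\label{th:fix}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $\eps=\eps(\delta)>0$ be bounded. Then \eqref{eq:fix} defines a Gaussian law for small $\delta$, and
\[
\dH(\widetilde\Pi_{g_{\rm ext}},\Pi^0)\le C\eps+o(1),\qquad\dH(\widetilde\Pi_{g_{\rm sharp}},\Pi^0)\to0.
\]
\end{theorem}

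\begin{proof}
Put $n=\delta+s_*=O(\delta^{2/3})$. By Lemma~\ref{le:crit}, $|\hat y|+\hat s=O(n)$. Write $g=F(\hat y,0)+e_g$. For $g_{\rm sharp}$ we have $e_g=0$. For $g_{\rm ext}=F(\hat y,\hat s)-\hat s\hat b$, estimate \eqref{eq:hol} gives
\[
|e_g|\le C\hat s^{3/2}\le C(\delta^{3/2}+\eps\delta).
\]

The constraint $\zeta\perp\hat q$ means that $X=-\eta\cdot\hat y/(1+|\hat y|^2)$. Hence $\mathcal J\zeta=\tilde A\eta$, where $\tilde A=A+O(n^{3/4})$ by \eqref{eq:hol} and \eqref{eq:34}. So $\eta$ is Gaussian with covariance $\delta^2(\tilde A^\top\tilde A)^{-1}$. Since $F(\hat y,0)-d=A\hat y-\delta\xi+O(n^2)$, its mean is
\[
\tilde A^+(d-g)=-\hat y+\delta A^+\xi+O(n^{7/4}+|e_g|).
\]
Now $n^{7/4}=O(\delta^{7/6})=o(\delta)$. The law of $U=(\hat y+\eta)/\delta$ is therefore within Hellinger distance $C|e_g|/\delta+o(1)$ of $\mathcal N(A^+\xi,(A^\top A)^{-1})$, and these laws are tight.

For bounded $U$ we have $\eta=O(n)$ and $X=O(n^2)$. By \eqref{eq:sample}, $y/\delta-U=O(n^3/\delta)=o(1)$, and the derivative of this difference in $U$ is $O(n^2)$. The map $U\mapsto y/\delta$ is injective on $\{X>-1\}$, so it changes the law by $o(1)$ in total variation. Theorem~\ref{th:post}(a) with $\eps=0$ completes the proof.
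\end{proof}

\section{Conclusions}\label{s:con}

Under Assumptions~\ref{as:1} and \ref{as:2}, a consistent Gauss--Newton Laplace mixture needs $\eps\gg\sqrt\delta$, and it then has a bias much larger than the spread of the sharp posterior. Tuning the width reduces the ratio of the two to order $\sqrt{\log(1/\delta)}$ and no further. Additional components and better weights do not help. Freezing the amplitude and correcting the predicted data restores the correct limit.

These results are asymptotic and hold for a fixed basis. We have not treated grid error, a growing number of basis functions, or a true inclusion outside the model. We report no numerical experiments, and we do not estimate the size of the bias in the experiments of \cite{YPZW}, whose coverage is measured with a fixed tolerance.

\appendix
\section{Surveys that satisfy the assumptions}\label{s:app}

\subsection{A generic interface determines its level-set function}

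\begin{lemma}\label{le:gen}
For almost every $q\in\R^L$, zero is a regular value of $\phi_q$, and every $\phi_e$ that vanishes on an arc of $\{\phi_q=0\}$ is a multiple of $\phi_q$.
\end{lemma}

\begin{proof}
The first claim follows from the theorems of Sard and Fubini, because the basis spans the constants.

The pairs $(q,x)$ with $\phi_q(x)=0$ and $\nabla\phi_q(x)\neq0$ are covered by countably many analytic families of arcs $\Sigma_q$, each indexed by $q$ in a ball. Fix one family, and let $Z_q=\{e:\phi_e=0\text{ on }\Sigma_q\}$. The condition $\dim Z_q\ge2$ is the vanishing of a family of minors that are analytic in $q$. Suppose that it holds on a set of positive measure. It then holds on the whole ball. Near a point where $\dim Z_q$ is minimal, $Z_q$ is the kernel of an analytic matrix of constant rank. So there is a local analytic section $g(q)\in Z_q$ that is not parallel to $q$.

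For any analytic section $g$, we can write $\phi_{g(q)}=f_q\phi_q$ near $\Sigma_q$, with $f$ jointly analytic. Differentiation in the direction $e$ gives $\phi_{\partial_eg}=f_q\phi_e$ on $\Sigma_q$. Multiplication by $f_q$ thus preserves a finite-dimensional space of functions on $\Sigma_q$ that contains $1$. Hence $f_q$ satisfies a polynomial equation, and it is constant on $\Sigma_q$.

Subtract this constant times $q$ from our section. We obtain a nonzero section with $\phi_{g(q)}=f_q\phi_q^k$, where $k\ge2$ and the new factor $f_q$ is not identically zero on $\Sigma_q$ for some $q$. For every $e$,
\[
\phi_{\partial_e^{k-1}g}=k!\,f_q\phi_e^{k-1}\phi_q+O(\phi_q^2).
\]
So $\partial_e^{k-1}g$ is again a section, and $f_q\phi_e^{k-1}$ is constant on $\Sigma_q$. Taking $\phi_e=1$ shows that $f_q$ is a nonzero constant. Every $\phi_e$ is then constant on $\Sigma_q$. This is impossible, since two Gaussians with distinct centres have no common level arc.
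\end{proof}

\subsection{Construction of a finite survey}

The next proof adapts three standard tools: Runge approximation \cite{AU}, singular solutions \cite{Isakov}, and compactness to select finitely many measurements (compare \cite{AS}).

\begin{proposition}\label{pr:survey}
Let $\overline\omega\subset\Omega$, and let $O$ be an open disc with $\overline O\subset\Omega\setminus\overline\omega$. The following holds for almost every $\theta^\dagger$ such that $\phi^\dagger$ is negative on $\partial\omega$ and positive somewhere in $\omega$. Every survey with no receiver on $\Sigma$ can be enlarged so that Assumptions~\ref{as:1} and \ref{as:2} hold. It suffices to add finitely many measurements with sources and receivers in $O$, at suitable recording times.
\end{proposition}

\begin{proof}
Take $\theta^\dagger$ as in Lemma~\ref{le:gen}, so that Assumption~\ref{as:1} holds. Call a measurement \emph{local} if its source is supported in $O\times(0,\infty)$ and its receiver lies in $O$. All resolvents below are taken at $z=1$.

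\medskip\noindent\textbf{(i) Local measurements separate the media.} Suppose that $\mu=\mu^h_\theta$ and $\mu^\dagger$ agree in all local measurements. By \eqref{eq:res},
\[
\int(\mu-\mu^\dagger)\,R_\mu f\,R_{\mu^\dagger}f'\,dx=0,\qquad f,f'\in C_c^\infty(O).
\]
Choose a smooth convex domain $\omega'$ with $\omega\Subset\omega'\Subset\Omega\setminus\overline O$. If $g\in L^2(\omega')$ is orthogonal to all $R_\mu f$, then $R_\mu g$ vanishes in $O$. By unique continuation it vanishes outside $\omega'$, so it belongs to $H^2_0(\omega')$. Thus $g$ is orthogonal to every $H^1(\omega')$ solution of $(-\Delta+\sigma+\mu)w=0$. The functions $R_\mu f$ therefore approximate all such solutions in $L^2(\omega')$, and the same holds for $\mu^\dagger$.

It follows that the positive potentials $\sigma+\mu$ and $\sigma+\mu^\dagger$ have the same Dirichlet-to-Neumann map on $\omega'$. On a smooth bounded planar domain this map determines a potential in $L^p$, $p>2$ \cite{BIY}. Hence $\mu=\mu^\dagger$. Since $\mu^\dagger$ jumps across $\Sigma$, we have $h=0$ and $\phi_\theta=0$ on $\Sigma$. Lemma~\ref{le:gen} and the sign of $\phi_\theta$ give $\theta=\theta^\dagger$.

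\medskip\noindent\textbf{(ii) Local measurements detect every perturbation.} Let $0\neq(U,V)\in T\times\R$. By \eqref{eq:Ab}, $(AU+Vb)_i=\Lambda(K_i)$, where
\[
\Lambda(K)=\int_\Sigma(c_0K+c_1\partial_nK)\,d\ell,\qquad c_1=-\frac{\kappa m_2V}{2|\nabla\phi^\dagger|^2},\qquad n=\frac{\nabla\phi^\dagger}{|\nabla\phi^\dagger|}.
\]
The function $c_0$ is smooth, and it equals $\kappa\phi_U/|\nabla\phi^\dagger|$ if $V=0$. Let $g_x$ be the Green function of $-\Delta+\sigma+\mu^\dagger$ with pole $x$, and put $k(x,x')=\Lambda(g_xg_{x'})$. Away from $\Sigma$, it solves the homogeneous equation in each variable.

Suppose that $k$ vanishes on $O'\times O$ for a nonempty open $O'\subset O$. By unique continuation it vanishes on $\Omega_0\times\Omega_0$, where $\Omega_0$ is the component of $\Omega\setminus\Sigma$ containing $O$. Let $x\in\Omega_0$ approach $x_0\in\Sigma\cap\partial\Omega_0$ along the normal, at distance $r$. Near $\Sigma$, the difference $g_x-\mathcal E(\cdot-x)$ and its first derivatives in either variable are bounded, by interior $W^{2,4}$ estimates and symmetry. In terms of the arc length $\ell$ from $x_0$,
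\[
g_x=-\frac{\log(r^2+\ell^2)}{4\pi}+O(1),\qquad\partial_ng_x=\pm\frac{r}{2\pi(r^2+\ell^2)}+O(1).
\]
Hence $0=k(x,x)=\pm\frac{c_1(x_0)}{2\pi}\log\frac1r+O(1)$, which forces $V=0$. Then
\[
0=(\nabla_x\cdot\nabla_{x'}k)(x,x)=\int_\Sigma c_0|\nabla_xg_x|^2\,d\ell=\frac{c_0(x_0)}{4\pi r}+O\Bigl(\log\frac1r\Bigr).
\]
So $\phi_U$ vanishes on an arc of $\Sigma$. Lemma~\ref{le:gen} gives $U=0$, a contradiction.

Thus $k(x,\cdot)\not\equiv0$ on $O$ for all $x$ in an open dense subset of $O$. Take such a receiver and a source $f(x')\psi(t)$. By \eqref{eq:K}, the corresponding entry of $AU+Vb$ is a causal function of the recording time, whose Laplace transform at $z=1$ is $-\widehat\psi(1)\int k(x,x')f(x')\,dx'$. Some local measurement with receiver $x$ therefore has a nonzero entry.

\medskip\noindent\textbf{(iii) Selection.} By step (ii), adding at most $L$ local measurements gives Assumption~\ref{as:2}(ii). By Theorem~\ref{th:F}, the survey then separates $(\theta^\dagger,0)$ from all other points of an open neighbourhood in $\mathbb S\times[0,\infty]$. The complement is compact. By step (i) and continuity, finitely many further local measurements give Assumption~\ref{as:2}(i). Both properties persist when measurements are added.

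Suppose finally that $A^\top b=0$. Apply step (ii) to some $(U,0)$ and to $(0,1)$, with a receiver in the intersection of the two open dense sets. We obtain a source $S$ with a nonzero row of $A$, and a source $S'$ with a nonzero entry of $b$. Delaying one source makes the recording times equal. By linearity, both the row and the entry are nonzero for one of $S$, $S'$ and $S+S'$. Adding this measurement makes $A^\top b$ nonzero.
\end{proof}

\end{document}
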